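# When Does the Tensor Power Method Find the Nearest Frame Vector?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the power method for a tensor $\sum_i\lambda_i v_i^{\otimes d}$, with $d\ge3$ and nonzero real weights, converges to the vector $\pm v_i$ nearest to its starting point whenever that vector is unique. For equiangular unit vectors spanning $\mathbb R^n$, we show that this requires even order, equal positive weights, and either an orthonormal basis or one of six equiangular tight frames. For each of these we determine exactly which orders work. For an arbitrary fixed frame with fixed weights, we show that it happens for infinitely many $d$ if and only if the weights are equal and positive and the vectors $\pm v_i$ form a balanced orbit of a finite reflection group.

## 1 Introduction

Let $n\ge2$, and let $v_1,\dots,v_m$ be pairwise non-parallel unit vectors spanning $\mathbb R^n$. We call them a *frame* and write $X=\{\pm v_1,\dots,\pm v_m\}$. Given nonzero real *weights* $\lambda_i$ and an *order* $d\ge3$, consider the symmetric tensor
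$$T=\sum_{i=1}^m\lambda_i v_i^{\otimes d}.$$
Throughout, $k=d-1$ and
$$\Phi(x)=T\cdot x^{d-1}=\sum_{i=1}^m\lambda_i\langle v_i,x\rangle^k v_i .$$
A nonzero vector $x$ is an *eigenvector* if $\Phi(x)$ is a multiple of $x$. The *tensor power method* iterates $x\mapsto\Phi(x)/\|\Phi(x)\|$, with value $0$ where $\Phi(x)=0$. An eigenvector is *robust* if the method converges to it from all nearby points.

A frame is *equiangular* if $|\langle v_i,v_j\rangle|=\alpha$ for all $i\ne j$. It is an *equiangular tight frame* (ETF) if also $\sum v_iv_i^\top=\rho I$, in which case $\rho=m/n=1+(m-1)\alpha^2$.

**Definition 1.1.** The tensor $T$, with its given decomposition, has the *nearest-vector property* if, whenever a unique $v\in X$ maximizes $\langle v,x\rangle$, the power method started at $x$ converges to $v$.

In other words, the basin of each $v\in X$ contains its open Voronoi cell. The property is impossible for odd $d$, where $\Phi(-x)=\Phi(x)$.

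**Example 1.2.** For an orthonormal basis with unit weights, $\Phi$ raises each coordinate to the power $k$. So the property holds for all even $d\ge4$; compare [1].

**Example 1.3.** For the Mercedes-Benz frame in $\mathbb R^2$ with unit weights, the property holds for all even $d\ge6$, while for $d=4$ every unit vector is fixed. This is the even case of [6, Theorem 2.1] and its proof; see also [11, Theorem 4.6].

For a general ETF with unit weights, the frame vectors are robust eigenvectors in all large even orders [11, Theorem 4.3]. The eigenvectors of regular simplex tensors and their robustness are studied in [5, 13]. These results are local. To our knowledge, the two examples above are the only ETFs whose basins have been determined. The second invites the following question.

**Problem 1.4.** Which frames, weights and orders have the nearest-vector property?

For equiangular frames we answer this completely, without assuming tightness.

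**Theorem 1.5.** *Let the frame be equiangular. Then $T$ has the nearest-vector property if and only if $d$ is even, $\lambda_1=\dots=\lambda_m>0$, and, up to signs and an orthogonal transformation, the frame and the order appear in this table.*

| frame | $n$ | $m$ | $\alpha$ | orders |
|---|---|---|---|---|
| orthonormal basis | $n$ | $n$ | $0$ | $d\ge4$ |
| Mercedes-Benz | 2 | 3 | $1/2$ | $d\ge6$ |
| icosahedral | 3 | 6 | $1/\sqrt5$ | $d\ge6$ |
| tetrahedral | 3 | 4 | $1/3$ | $d\ge4$ |
| $A_5$ | 5 | 10 | $1/3$ | $d\ge4$ |
| $D_6$ | 6 | 16 | $1/3$ | $d\ge6$ |
| $E_7$ | 7 | 28 | $1/3$ | $d\ge6$ |

In the last three rows, $X$ consists, up to scale, of the vectors in $\{\pm1\}^6$ with sum zero, the vectors in $\{\pm1\}^6$ with an even number of minus signs, and the permutations of $\pm(3,3,-1,-1,-1,-1,-1,-1)$. It is classical that each ETF in the table is determined by $(n,m)$ [10, 12]. We call the last six frames *exceptional*. In particular, the Mercedes-Benz theorem extends to the regular simplex in $\mathbb R^3$, but fails in every order for the regular simplex in $\mathbb R^n$, $n\ge4$.

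Following Leech [9] (see also [3]), call $X$ *balanced* if, for every $v\in X$ and every real $t$, the sum of the $u\in X$ with $\langle u,v\rangle=t$ is a multiple of $v$.

**Theorem 1.6.** *Fix any frame of $m$ vectors and any nonzero weights. The following are equivalent.*

1. *The nearest-vector property holds for at least $m$ different orders.*
2. *It holds for all sufficiently large even orders.*
3. *The weights are equal and positive, and $X$ is balanced and is a single orbit of a finite reflection group.*

Our convergence proof follows a ratio of inner products, as in [6]. The invariance of mirrors under equivariant maps is familiar from the iterative solution of the quintic [4]. The moment argument in Section 3 is in the style of [7], and the link between edges and reflections is that of the Gelfand–Serganova theorem [2].

In Section 2 we prove convergence for the exceptional frames. In Section 3 we exclude all remaining equiangular cases. In Section 4 we treat general frames.

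## 2 Decomposing Tensors into the Exceptional Frames

### 2.1 The Tensor Power Method

In this section $d$ is even and all weights equal $1$, so $\Phi(x)=\frac12\sum_{u\in X}\langle u,x\rangle^ku$.

Suppose that the reflection $\sigma$ in a hyperplane $r^\perp$ preserves $X$. Pairing $u$ with $\sigma u$ gives
$$\langle\Phi(x),r\rangle=\frac12\sum_{u\in X,\ \langle u,r\rangle>0}\langle u,r\rangle\big(\langle u,x\rangle^k-\langle\sigma u,x\rangle^k\big).\tag{2.1}$$
Since $k$ is odd, every term has the sign of $\langle x,r\rangle$. Thus $\Phi$ preserves the mirror and each of its open sides.

We use a standard fact about a finite reflection group $G$, which follows from [8, §1.12].

**(R)** A vector $w$ maximizes $\langle x,\cdot\rangle$ on its orbit $Gw$ if and only if no mirror of $G$ strictly separates $x$ from $w$.

Now take any ETF with $\alpha>0$. For $v\in X$, let $N(v)=\{u\in X:\langle u,v\rangle=\alpha\}$, a set of $m-1$ vectors. For $w\in N(v)$, put
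$$A=\{u\in N(v):\langle u,w\rangle=-\alpha\},\qquad B=\{u\in N(v):\langle u,w\rangle=\alpha\}.$$
Applying $\sum v_iv_i^\top=\rho I$ to $v$ and to $v\mp w$ gives
$$\sum_{N(v)}u=(m-1)\alpha v,\qquad \sum_Au=\frac{\rho-1+\alpha}{2\alpha}(v-w),\qquad \sum_Bu=\frac{\rho-1-\alpha}{2\alpha}(v+w).\tag{2.2}$$
Pairing the second identity with $v$, we get
$$2|A|=(1-\alpha)(m-1+1/\alpha),\qquad |B|=m-2-|A|.\tag{2.3}$$

Let $P$ be the orthogonal projection onto $(v-w)^\perp$. For $u\in A$,
$$u=Pu+\frac{\alpha}{1-\alpha}(v-w),\qquad \|Pu\|^2=\frac{(1-2\alpha)(1+\alpha)}{1-\alpha},$$
and $\sum_APu=0$. As $A\neq\emptyset$, we have $\alpha\le\frac12$. If $\alpha<\frac12$, the unit vectors $z_u=Pu/\|Pu\|$, $u\in A$, have pairwise inner products
$$p=\frac{\alpha(1-3\alpha)}{(1-2\alpha)(1+\alpha)}\quad\text{or}\quad q=-\frac{\alpha}{1-2\alpha}.\tag{2.4}$$

The next lemma is the familiar fact that maximal ETFs give spherical designs [7].

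**Lemma 2.1.** *Every ETF has $m\le n(n+1)/2$. If equality holds and $d=4$, then $\Phi(x)$ is a positive multiple of $x$ for every $x\neq0$.*

*Proof.* The matrices $v_iv_i^\top$ have the positive definite Gram matrix $(1-\alpha^2)I+\alpha^2\mathbf 1\mathbf 1^\top$, so they are independent. In the case of equality they span the symmetric matrices. The identity
$$\sum_i(v_i^\top Mv_i)\,v_iv_i^\top=(1-\alpha^2)M+\alpha^2\rho\,(\operatorname{tr}M)I$$
holds for $M=v_jv_j^\top$, hence for $M=xx^\top$. Apply both sides to $x$. ∎

### 2.2 Proof of Convergence to the Nearest Vector

**Theorem 2.2.** *With unit weights, each exceptional frame has the nearest-vector property in each even order listed in Theorem 1.5.*

We first show that the power method keeps track of the second nearest vector. We then show that this vector loses ground at every step.

**Lemma 2.3.** *Let the frame be exceptional and let $w\in N(v)$.*

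*(a) The reflection exchanging $v$ and $w$ preserves $X$. If $\alpha=\frac13$, then $A$ splits into pairs, each with sum $v-w$.*

*(b) If $w$ maximizes $\langle x,\cdot\rangle$ on $N(v)$, then it also maximizes $\langle\Phi(x),\cdot\rangle$ on $N(v)$.*

*Proof.* (a) The reflection fixes $B$. It sends $u\in A$ to $-u'$ if $u'\in A$ satisfies $Pu'=-Pu$, so it suffices to find such a $u'$. If $\alpha=\frac12$, then $Pu=0$ and $u'=u$ works. For the icosahedral frame, $|A|=2$ and $\sum_APu=0$. If $\alpha=\frac13$, then $p=0$ and $q=-1$. Pairing $z_u$ with $\sum_Az_{u'}=0$ shows that exactly one $u'$ has $z_{u'}=-z_u$, and then $u+u'=v-w$.

(b) Let $G$ be generated by the reflections that preserve $X$ and fix $v$. By (2.1) and (R), it suffices to show that $G$ is transitive on $N(v)$.

By (a), two members of $N(v)$ with inner product $\alpha$ are exchanged by a reflection in $G$. If $B\ne\emptyset$ and $u\in A$, then $\sum_{y\in B}\langle y,u\rangle=0$ by (2.2). So some $y\in B$ has inner product $\alpha$ with both $u$ and $w$, and transitivity follows. If $B=\emptyset$, then by (2.3) this holds for every choice of $w$. All inner products in $\{-v\}\cup N(v)$ then equal $-\alpha$, so the reflection exchanging two of these vectors fixes the others. ∎

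For $x$ with $\langle x,v\rangle=1$, write
$$a_u=\langle x,u\rangle,\qquad b=b(x)=\max_{u\in N(v)}a_u .$$
By (2.2), the $a_u$ with $u\in N(v)$ have mean $\alpha$. As $N(v)$ spans $\mathbb R^n$, we have $b\ge\alpha$, with equality only for $x=v$.

**Lemma 2.4.** *In the cases of Theorem 2.2, suppose that $\alpha<b<1$ and that $w\in N(v)$ has $a_w=b$. Then $F:=\alpha^{-1}\langle\Phi(x),bv-w\rangle$ is positive.*

*Proof.* Summing over $v$, $w$, $A$ and $B$, we obtain
$$F=\Big(\frac b\alpha-1\Big)-\Big(\frac1\alpha-b\Big)b^k+(1+b)\sum_Aa_u^k-(1-b)\sum_Ba_u^k.\tag{2.5}$$
We will use the following consequence of the binomial theorem, valid for odd $k$.

**(E)** For $\xi\ge0$, the sum $(\xi+y)^k+(\xi-y)^k$ is nondecreasing in $|y|$.

In each case below we define a number $c$ with $0<c<b$, and write $h_j=b^j+b^{j-1}c+\dots+c^j$.

*Case 1: the Mercedes-Benz frame, $k\ge5$.* Here $A=\{v-w\}$ and $B=\emptyset$. With $c=1-b$,
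$$F=(b-c)\big[1-h_{k-1}-bc\,h_{k-2}\big]=(b-c)\sum_{j=1}^{k-1}\Big(\tbinom kj-3\Big)b^{k-j}c^j>0,$$
where we made the bracket homogeneous using $b+c=1$. This recovers Example 1.3.

*Case 2: the icosahedral frame, $k\ge5$.* Let $\tau=(1+\sqrt5)/2$, $\gamma=2/\tau$ and $c=(1-b)/\gamma$. Here $|A|=|B|=2$, and $\sum_Aa_u=2c$ by (2.2). Hence $\sum_Aa_u^k\ge2c^k$ by (E), while $\sum_Ba_u^k\le2b^k$. Since $2(b-c)=\tau(\sqrt5\,b-1)$,
$$F\ge(\sqrt5\,b-1)(1+\sqrt5\,b^k)-2(1+b)(b^k-c^k)=(\sqrt5\,b-1)\big[1+\sqrt5\,b^k-\tau(1+b)h_{k-1}\big].$$
Using $b+\gamma c=1$, the bracket equals
$$(b+\gamma c)^k+\sqrt5\,b^k-(2\tau b+2c)h_{k-1}=\sum_{j=1}^{k-1}\Big(\tbinom kj\gamma^j-2\tau-2\Big)b^{k-j}c^j+(\gamma^k-2)c^k.$$
All these coefficients are positive, because $\gamma>1$, $5\gamma>6>2\tau+2$ and $\gamma^5>2$.

*Case 3: $\alpha=\frac13$.* Write $m=6t+4$, where $t\in\{0,1,2,4\}$. Then $|A|=2(t+1)$ and $|B|=4t$.

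Call three members of $N(v)$ with sum $v$ a *triple*. Their pairwise inner products are $-\frac13$. By Lemma 2.3(a), each member of $N(v)$ lies in $t+1$ triples, and two members with inner product $-\frac13$ lie in exactly one.

Choose a triple $\{w,u_2,u_3\}$ through $w$ minimizing $e=a_{u_2}^k+a_{u_3}^k$, and put $c=(1-b)/2$. Then
$$\sum_Aa_u^k\ge(t+1)e,\qquad e\ge2c^k,$$
the second inequality by (E).

Any member of $N(v)$ outside this triple has inner products $\pm\frac13$ with its three members, and these sum to $\frac13$. So exactly one is negative. It follows that $B$ consists of $t$ pairs forming a triple with $u_2$ and $t$ pairs forming a triple with $u_3$.

For a pair of the first kind, the two values $a_u$ are at most $b$ and have sum $1-a_{u_2}=b+a_{u_3}>0$. By (E), their $k$-th powers sum to at most $b^k+a_{u_3}^k$. The second kind is symmetric, so
$$\sum_Ba_u^k\le t(2b^k+e).$$
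Substituting in (2.5), we find
$$F\ge2(b-c)-2\big(1+(2t+1)c\big)b^k+\big(1+(2t+1)b\big)e\ \ge\ 2(b-c)\big[1-h_{k-1}-(2t+1)bc\,h_{k-2}\big].$$
Using $b+2c=1$, the bracket equals
$$\sum_{j=1}^{k-1}\Big(2^j\tbinom kj-2t-4\Big)b^{k-j}c^j+(2^k-2)c^k.$$
This is positive when $k\ge3$ and $k\ge t+2$. That covers every listed order except $t=4$, $k=5$.

*Case 4: the $E_7$ frame, $k=5$.* Take a triple $u_1=w,u_2,u_3$ and put $c_i=(1-a_{u_i})/2$. Then $c_1+c_2+c_3=1$, $0<c_1\le c_2,c_3$, and $c_1<\frac13$. The four other triples through $u_i$ supply pairs of values $c_i\pm y_{i\nu}$, $1\le\nu\le4$. Let
$$Y_i=\sum_\nu y_{i\nu}^2,\qquad Q_i=\sum_\nu y_{i\nu}^4.$$
For $\{i,j,l\}=\{1,2,3\}$ and any odd $k$, we have
$$\langle\Phi(x),v-u_i\rangle=\frac23\sum_y\big[(c_i+y)^k+(c_i-y)^k\big],\tag{2.6}$$
where $y$ runs over $c_j+c_l,\ c_j-c_l,\ y_{i1},\dots,y_{i4}$. Indeed, the first value of $y$ accounts for $v$ and $u_i$, and the second for $u_j$ and $u_l$.

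For $k=3$, the right side is $4c_i\big(2(c_1^2+c_2^2+c_3^2)+Y_i\big)$. By Lemma 2.1, the left side is $c_i$ times a number independent of $i$. Hence $Y_1=Y_2=Y_3=:Y$.

For $k=5$, the right side is $\frac43c_iL_i$, where
$$L_i=6c_i^4+10c_i^2(2c_j^2+2c_l^2+Y)+10(c_j^4+6c_j^2c_l^2+c_l^4)+5Q_i .$$
Therefore, for $\{j,l\}=\{2,3\}$,
$$L_1-L_j=4(c_j^4-c_1^4)+10(c_j^2-c_1^2)(4c_l^2-Y)-5(Q_j-Q_1).$$
All values are at most $b=c_j+c_l-c_1$, so $|y_{j\nu}|\le c_l$ and $|y_{l\nu}|\le c_j-c_1$. This gives
$$Y\le4c_l^2,\qquad Q_j\le c_l^2Y,\qquad Y\le4(c_j^2-c_1^2).$$
Also $Q_1\ge Y^2/4$ by Cauchy–Schwarz. Thus
$$Q_j-Q_1\le\tfrac14Y(4c_l^2-Y)\le(c_j^2-c_1^2)(4c_l^2-Y).$$
So $L_1-L_j\ge4(c_j^4-c_1^4)\ge0$, and the last quantity is positive for at least one $j$. Finally, $\sum_i(v-u_i)=2v$ and $bv-w=(v-u_1)-2c_1v$, whence
$$F=4c_1\Big(L_1-\sum_ic_iL_i\Big)>0.\qquad∎$$

*Proof of Theorem 2.2.* A point whose unique nearest vector is $v$ has a positive multiple in
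$$D=\{x:\langle x,v\rangle=1,\ b(x)<1\}.$$
For $x\in D$, Lemma 2.3(a) and (2.1) give $\langle\Phi(x),v-u\rangle>0$ for all $u\in N(v)$. Summing over $u$ gives $\langle\Phi(x),v\rangle>0$. So, up to positive scaling, the power method on $D$ is the continuous map
$$\Psi(x)=\Phi(x)/\langle\Phi(x),v\rangle .$$
By (2.2), $\Psi(v)=v$. By Lemmas 2.3(b) and 2.4, $b(\Psi(x))<b(x)$ for every other $x\in D$.

The sublevel sets of $b$ are compact, because the $a_u$ have a fixed sum and $N(v)$ spans $\mathbb R^n$. Along an orbit, $b$ decreases to a limit. Every limit point $y$ of the orbit therefore lies in $D$ and satisfies $b(\Psi(y))=b(y)$. Hence $y=v$. ∎

## 3 Other Equiangular Tensors

For even $d$, write $\lambda_u=\lambda_i$ when $u=\pm v_i$. Let $C_v$ be the closed cone of points $x$ for which $v$ maximizes $\langle x,\cdot\rangle$ on $X$. The following lemma holds for every frame.

**Lemma 3.1.** *Suppose that $T$ has the nearest-vector property.*

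*(a) Each $v\in X$ is an eigenvector with positive eigenvalue.*

*(b) If $[v,w]$ is an edge of $\operatorname{conv}X$, then $\langle\Phi(x),v-w\rangle=0$ for all $x\perp v-w$.*

*Proof.* (a) The orbit of $v$ converges to $v$, so $\Phi(v)\ne0$. The power map is then continuous at $v$, and so it fixes $v$.

(b) Every $v\in X$ is a limit of iterates, so the image of $\Phi$ lies in no linear hyperplane. Since $\Phi$ is polynomial, $\Phi(x)$ has a unique nearest vector for a dense set of $x$. If such an $x$ is interior to $C_v$, that nearest vector must be $v$, because $x$ and $\Phi(x)$ have the same limit. By continuity, $\Phi(C_v)\subseteq C_v$.

Thus $\Phi$ preserves $C_v\cap C_w$. For an edge, this cone has nonempty interior in $(v-w)^\perp$. The polynomial $\langle\Phi(x),v-w\rangle$ vanishes on it, hence on the whole hyperplane. ∎

*Proof of Theorem 1.5.* Sufficiency is Example 1.2 and Theorem 2.2. Suppose conversely that the frame is equiangular and that $T$ has the property. Then $d$ is even.

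*The weights are equal.* Given two frame vectors, choose their signs to get $v,w$ with $\langle v,w\rangle=\alpha$. The vector $v+w$ has inner product $1+\alpha$ with $v$ and $w$, and at most $2\alpha$ with the rest of $X$. So $[v,w]$ is an edge. Every other frame vector is orthogonal to $v+w$ or to $v-w$. Lemma 3.1(b) therefore gives
$$0=\langle\Phi(v+w),v-w\rangle=(\lambda_v-\lambda_w)(1+\alpha)^k(1-\alpha).$$
The common weight is positive by Lemma 3.1(a), and we scale it to $1$. If $\alpha=0$ we are done, so assume $\alpha>0$.

*The frame is tight.* Since $\Phi(v)=v+\alpha^k\sum_{N(v)}u$, the sum $\sum_{N(v)}u$ is a multiple of $v$. Hence every $v_i$ is an eigenvector of the symmetric matrix $\sum_jv_jv_j^\top$. No two of them are orthogonal, so they share one eigenvalue.

*A moment condition.* We may now use the notation of Section 2.1. Suppose $\alpha<\frac12$. Lemma 3.1(b) says that $\sum_A\langle z_u,x\rangle^k$ vanishes identically. Applying the Laplacian repeatedly, the same holds for every odd exponent $j\le k$. Fix $u_0\in A$, and let $n_p$ and $n_q$ count the other $z_u$ having inner product $p$ and $q$ with $z_{u_0}$. Then
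$$1+n_pp^j+n_qq^j=0\qquad(j=1,3,\dots,k).\tag{3.1}$$

If $k\ge5$, combine these equations using the coefficients of $y(y^2-p^2)(y^2-q^2)$. The result is $(1-p^2)(1-q^2)=0$. By (2.4), $q^2=1$ means $\alpha=\frac13$, $p=-1$ means $\alpha=1/\sqrt5$, and $p=1$ is impossible.

If $k=3$ and $\alpha\ne\frac13$, put $s=1/\alpha$. Now $p\ne0$ and $p^2\neq q^2$, so the two equations (3.1) determine
$$n_p=\tfrac18(s-2)(s+1)^3,\qquad n_q=(s-2)\Big(1+\tfrac18(s-3)(s+1)^2\Big).$$
Hence $|A|=(s-1)\big(1+\frac14(s-2)(s+1)^2\big)$. By (2.3), $m=\frac12(s^2-1)(s^2-2)$, and then $n=m/\rho=s^2-2$. So $m=n(n+1)/2$. By Lemma 2.1 the power method fixes every unit vector, a contradiction.

*The remaining cases.* We have shown that $s\in\{2,\sqrt5,3\}$. The relations
$$m=\frac{n(s^2-1)}{s^2-n},\qquad m\le \frac{n(n+1)}2$$
leave $(n,m)=(2,3)$ for $s=2$, and $(3,6)$ for $s=\sqrt5$. For $s=3$ they leave $(3,4)$, $(5,10)$, $(6,16)$ and $(7,28)$. These are the exceptional frames. Lemma 2.1 excludes $d=4$ for $(2,3)$, $(3,6)$ and $(7,28)$.

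It remains to exclude $d=4$ for the $D_6$ frame. A product of between one and five distinct coordinates averages to zero over the even sign vectors. So in order four, $T$ is invariant under changing the sign of one coordinate, and this sign change commutes with the power method. If $v\in X$ attracted an open set, so would its image, which is an odd sign vector and is not in $X$. This is impossible, since the interiors of the cones $C_u$ form a dense set. ∎

**Remark 3.2.** For even order and positive weights, the failures in Theorem 1.5 occur with positive probability from a uniformly random start. Indeed, the Jacobian of $\Phi$ is positive definite off the hyperplanes $v_i^\perp$, so preimages of null sets are null. Lemma 3.1 and the proof above then need convergence to the nearest vector only from almost every point.

## 4 General Frame Decomposable Tensors

Let $\mu=\max_{i\ne j}|\langle v_i,v_j\rangle|$ and $\beta=(2+\mu)/3$.

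**Proposition 4.1.** *Let $X$ be an orbit of a finite reflection group, let all weights be $1$, and let $d=k+1$ be even with*
$$k\ge\frac{2m}{1-\mu},\qquad mk\beta^{k-1}\le\frac13 .$$
*Then $T$ has the nearest-vector property if and only if $v_1$ is an eigenvector of $T$.*

*Proof.* Necessity is Lemma 3.1(a). For sufficiency, fix $v\in X$. It is an eigenvector by symmetry.

The endpoints of each edge $[v,w]$ are exchanged by a reflection in the group. To see this, take $y$ exposing the edge and perturb it slightly to favor $v$. By (R), some mirror passes through $y$ but not through $w$. Its reflection sends $w$ to another maximizer of $\langle y,\cdot\rangle$, which must be $v$.

Let $x$ be interior to $C_v$, scaled so that $\langle x,v\rangle=1$. Put
$$b=\max_{u\in X,\ u\ne\pm v}\langle x,u\rangle\in[0,1).$$
For an edge $[v,w]$, keep only the terms $u=v$ and $u=-w$ in (2.1). This gives
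$$\langle\Phi(x),v-w\rangle\ge(1-\mu)(1-b^k)>0.$$
So $\Phi(x)$ is interior to $C_v$, and $0<\langle\Phi(x),v\rangle\le1+(m-1)b^k$.

Define $\Psi$ as before, and let $b'$ be the value of $b$ at $\Psi(x)$. It is attained at a neighbor of $v$, since every non-optimal vertex of a polytope has a strictly better neighbor. Using $1-b^k\ge kb^k(1-b)$, we get
$$\frac1{1-b'}\le\frac1{1-\mu}\Big(1+\frac{mb^k}{1-b^k}\Big)\le\frac1{1-\mu}+\frac12\cdot\frac1{1-b}.$$
Along the orbit, $\limsup 1/(1-b)\le2/(1-\mu)$. Hence $b\le\beta$ from some point on.

When $b\le\beta$, we have $\langle\Phi(x),v\rangle\ge1-(m-1)\beta^k\ge\frac23$. Since also $\mu\le\beta$, the mean value theorem gives
$$\|\Phi(x)-\Phi(v)\|\le(m-1)k\beta^{k-1}\|x-v\|\le\tfrac13\|x-v\|.$$
As $v$ is an eigenvector, $\Psi(x)-v$ is the projection of $\Phi(x)-\Phi(v)$ onto $v^\perp$, divided by $\langle\Phi(x),v\rangle$. Thus $\|\Psi(x)-v\|\le\frac12\|x-v\|$, and the orbit converges to $v$. ∎

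*Proof of Theorem 1.6.* If $X$ is balanced and the weights are equal, its vectors are eigenvectors in every even order. So (3) implies (2) by Proposition 4.1. Clearly (2) implies (1).

Assume (1). The $m$ orders are even. We use the nonsingularity of generalized Vandermonde matrices: if a sum $\sum_j\kappa_jt_j^k$ with at most $m$ distinct bases $t_j>0$ vanishes for $m$ values of $k$, then all $\kappa_j=0$.

Let $[v,w]$ be an edge, let $r=v-w$, and let $\sigma$ and $P$ be the reflection in $r^\perp$ and the projection onto it. Lemma 3.1(b) now yields
$$\sum_{u\in X,\ \langle u,x\rangle=t}\lambda_u\langle u,r\rangle=0\qquad\text{for all }x\perp r,\ t>0.\tag{4.1}$$
Choose $x\perp r$ so that distinct members of $PX\cup\{0\}$ have distinct inner products with $x$. Let $u\in X$ satisfy $\langle u,r\rangle\ne0$ and $Pu\ne0$. Replacing $x$ by $-x$ if necessary, we have $t=\langle u,x\rangle>0$. The only unit vectors with projection $Pu$ are $u$ and $\sigma u$. So (4.1) forces $\sigma u\in X$ and $\lambda_{\sigma u}=\lambda_u$. For all other $u\in X$ we have $\sigma u=\pm u$.

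Thus every edge reflection preserves $X$ and the weights. These reflections generate a finite group, since $X$ spans $\mathbb R^n$. The group is transitive on $X$, since the graph of a polytope is connected. So the weights are equal, and they are positive by Lemma 3.1(a).

Finally, let $v\in X$ and $y\perp v$. Lemma 3.1(a) gives
$$\sum_{u\in X,\ \langle u,v\rangle>0}\langle u,y\rangle\langle u,v\rangle^k=0$$
for $m$ values of $k$. Hence, for each $t>0$, the sum of the $u$ with $\langle u,v\rangle=t$ is orthogonal to $y$. The cases $t\le0$ follow from $X=-X$. So $X$ is balanced. ∎

**Example 4.2.** A centrally symmetric orbit of a fundamental weight $v$ is balanced, because the stabilizer of $v$ fixes only its multiples. So the centrally symmetric regular polytopes and the roots of $E_8$, with unit weights, have the nearest-vector property in all large even orders. Proposition 4.1 gives an explicit bound on the order.

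For frames that are not equiangular, Theorem 1.6 requires the property in $m$ orders. We do not know whether the property in a single order already forces $X$ to be an orbit of a reflection group.
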